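# Eviction of Finite Models from $\mathcal{EL}$ TBoxes Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Eviction and reception change a finite base as little as possible so that it rejects, respectively accepts, a given set of models. In description logics such a minimal change need not exist. We ask whether it exists in a given instance, consisting of an $\mathcal{EL}$ or $\mathcal{EL}_\bot$ TBox and a finite set of finite interpretations over a finite signature. For eviction we prove that this is decidable, with no acyclicity assumption on the TBox or the interpretations. One can also decide whether there are finitely many outcomes, and list them if so. For reception we characterise when the outcome has a finite base with auxiliary concept names. This yields an algorithm that finds the reception whenever it exists, and a decision procedure for cycle-restricted $\mathcal{EL}$ TBoxes.

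## 1 Introduction

Belief Change asks how an agent can accommodate new information while altering its beliefs as little as possible (Alchourrón, Gärdenfors, and Makinson 1985). An agent that stores its beliefs also needs the outcome to be finite. Guimarães, Ozaki, and Ribeiro (2023) built this demand into two operations whose input is a set of models. *Eviction* returns a weakest finite strengthening of the base that rejects the input. *Reception* returns a strongest finite weakening that accepts it. They call a logic compatible with an operation if an outcome always exists, and show that $\mathcal{ALC}$ is compatible with neither.

Incompatibility is hard to avoid. Already in $\mathcal{EL}$, both operations can fail on an input with a single element (Examples 4 and 15). The usefulness of the framework for ontologies therefore depends on a second question: can we tell whether a particular request can be met, and compute the outcome if it can?

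The definition of eviction suggests no algorithm. It asks for a TBox, of unknown size, that is minimal among infinitely many others. Moreover, the new axioms apply inside their own right-hand sides and may trigger one another.

We show that eviction is nevertheless decidable. Table 1 summarises our results. They concern TBoxes without assertions, finite signatures, and finite sets of finite interpretations.

| Operation | TBox | Existence of an outcome |
|---|---|---|
| Eviction | any $\mathcal{EL}$ or $\mathcal{EL}_\bot$ TBox | decidable |
| Reception | any $\mathcal{EL}$ or $\mathcal{EL}_\bot$ TBox | semi-decidable |
| Reception | cycle-restricted $\mathcal{EL}$ TBox | decidable |

*Table 1: In each case an outcome is computable when one exists.*

The proof for eviction first rewrites an arbitrary outcome so that each large part of a new axiom can be derived in only one way. We then show that such parts can be exchanged for one another, according to a finite colouring, without losing minimality. This bounds the depth of some outcome. We do not settle whether reception is decidable for arbitrary TBoxes.

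Section 2 fixes notation. Sections 3 and 4 treat eviction and reception. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendix.

## 2 Notation and Basic Notions

A finite signature $\Sigma$ of concept and role names is part of every instance. $\mathcal{EL}$ concepts are given by $C::=\top\mid A\mid C\sqcap C\mid \exists r.C$. An *atom* is a concept name or a concept $\exists r.C$, whose *body* is $C$. Every concept is a conjunction of atoms, its *conjuncts*.

We identify a concept with its finite tree, in which nodes carry sets of concept names and edges carry role names. A node also stands for the concept rooted at it. The *size* $|C|$ counts labels and edges, and $\mathrm{dp}(C)$ is the depth. A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$, with the usual semantics. It *excludes* a set $\mathbb M$ of interpretations if no member of $\mathbb M$ satisfies it.

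The outcomes admitted by Guimarães et al. (2023) can be described as follows.

**Definition 1.** Let $T$ be a TBox and $\mathbb M$ a set of interpretations.

- An *eviction* of $\mathbb M$ from $T$ is a TBox that entails $T$ and excludes $\mathbb M$, such that no strictly weaker TBox does both.
- A *reception* of $\mathbb M$ by $T$ is a TBox that follows from $T$ and holds throughout $\mathbb M$, such that no strictly stronger TBox does both.

All these TBoxes are over $\Sigma$, and we count them up to equivalence.

The logic $\mathcal{EL}_\bot$ reduces to $\mathcal{EL}$. Treat $\bot$ as a concept name that is empty in all given interpretations. Add to $T$ the CIs $\exists r.\bot\sqsubseteq\bot$, $\bot\sqsubseteq A$ and $\bot\sqsubseteq\exists r.\bot$ for all $A,r\in\Sigma$. In a model of these CIs, the elements of $\bot$ satisfy every concept, and the other elements are closed under successors. So entailment modulo these CIs is $\mathcal{EL}_\bot$ entailment, and we work in $\mathcal{EL}$ from now on.

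### Simulations and Rules

A *simulation* is a relation $Z$ between two interpretations such that, whenever $(x,y)\in Z$, the element $y$ has all labels of $x$, and each $r$-successor of $x$ is related to an $r$-successor of $y$. We write $x\preceq y$ if some simulation contains $(x,y)$. A concept $C$ holds at $y$ iff $C\preceq y$.

A *point* is an element of a finite interpretation, so concepts are points. For a point $x$, let $x{\restriction}n$ be the concept obtained by unravelling $x$ to depth $n$. For points $x,y$ and all sufficiently large $n$, we have $x\preceq y$ iff $x{\restriction}n\preceq y$.

A *rule* $p\Rightarrow f$ has a point $p$ as *premise* and a concept $f$ as *conclusion*. It holds in an interpretation if $p\preceq y$ implies $f\preceq y$ for every element $y$. Every CI is a rule.

The *closure* of a finite interpretation under a finite set $R$ of rules starts from its disjoint union with the trees of all conclusions. The edges present at this stage are *initial*. Whenever $p\preceq v$ for a rule $p\Rightarrow f$, we *apply* the rule at $v$: we give $v$ the concept names among the conjuncts of $f$, and an $r$-edge to the node $F$ for each conjunct $\exists r.F$ of $f$. No elements are created, so the process terminates. We write $x^R$ for the point $x$ in the closure.

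**Lemma 2.**

(a) The closure is a model of $R$. If $y$ lies in a model of $R$ and $x\preceq y$, then $x^R\preceq y$.

(b) If $\exists r.D\preceq x^R$, then either $D\preceq z^R$ for an initial $r$-successor $z$ of $x$, or some rule $p\Rightarrow f$ of $R$ has $p\preceq x^R$ and a conjunct $\exists r.F$ of $f$ with $D\preceq F^R$. In the second case, $\exists r.D\preceq p^R$.

We often use (a) without mention. It shows that $R$ entails $p\Rightarrow f$ iff $f\preceq p^R$. Hence entailment is decidable and is determined by finite models. It also shows that, up to mutual simulation, $x^R$ depends only on $x$ and the models of $R$.

### Monadic Second-Order Logic

We use two classical facts about monadic second-order logic (MSO).

1. Satisfiability over tuples of finite labelled trees is decidable (Thatcher and Wright 1968; Doner 1970).
2. Agreement on all sentences of a given quantifier rank has a computably bounded number of classes. It is preserved by disjoint unions and by substitution of subtrees (see Makowsky 2004).

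**Lemma 3.** Fix a finite rule set $R_0$ and points $p_1,\dots,p_k,t,x$. Put $R=R_0\cup\{p_i\Rightarrow g_i\mid i\le k\}$. The following properties of the concepts $C,g_1,\dots,g_k$ are effectively MSO-definable:
$$C\preceq t,\qquad t\preceq C^R,\qquad C^R\preceq t,\qquad t\preceq x^R.$$

## 3 Eviction

Small changes to the TBox can determine whether an eviction exists.

**Example 4.** Let $\Sigma=\{A,r\}$, and let $I$ consist of one unlabelled element with an $r$-loop.

1. There is no eviction of $\{I\}$ from $\emptyset$. A TBox that excludes $I$ entails some $\exists r^n.\top\sqsubseteq\exists r^k.A$, and increasing $n$ strictly weakens this CI.
2. There is none from $\{\top\sqsubseteq\exists r.\top\}$. Now some $\top\sqsubseteq\exists r^k.A$ is entailed, and increasing $k$ strictly weakens it.
3. There is exactly one from $\{\top\sqsubseteq\exists r.\top,\ \exists r.A\sqsubseteq A\}$. It adds $\top\sqsubseteq A$.
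4. Add $B$ to $\Sigma$, and add to $I$ an element labelled $A,B$ with an $r$-edge to the loop. For every $k\ge1$, adding $B\sqsubseteq\exists r^k.A$ to $\{\top\sqsubseteq\exists r.\top,\ B\sqsubseteq A\}$ gives an eviction of this interpretation. These evictions are pairwise inequivalent.

Item 4 also shows that the uniqueness proposition of Guimarães et al. (2023), stated there for both operations, holds only for reception.

When there are several outcomes, one may want to protect some models or avoid some consequences. A *requirement* on a TBox $S$ is a Boolean combination of statements $S\models\alpha$ and $K\models S$, where $\alpha$ is a CI and $K$ is a finite interpretation. It may be trivial.

**Theorem 5.** Given a finite signature, an $\mathcal{EL}$ or $\mathcal{EL}_\bot$ TBox $T$, a finite set $\mathbb M$ of finite interpretations and a requirement $\varphi$, one can decide:

(a) whether some eviction of $\mathbb M$ from $T$ satisfies $\varphi$, and compute one if so;

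(b) whether only finitely many evictions satisfy $\varphi$, and compute all of them if so.

**Corollary 6.** Fix a finite signature. The pairs $(T,\mathbb M)$ as above that admit an eviction form a decidable set. On this set, a computable operator satisfies the postulates of success, inclusion, vacuity, finite retainment and uniformity of Guimarães et al. (2023).

The rest of this section presents the steps of the proof. Members of $\mathbb M$ that violate $T$ can be ignored. So let $\mathbb M=\{I_1,\dots,I_m\}$ consist of disjoint models of $T$. We call their elements *input elements*.

### Candidates

A CI becomes weaker when its left-hand side describes the offending input element in more detail. We therefore use that element itself as the premise.

**Definition 7.** A *candidate* is a set $R=T\cup\{q_i\Rightarrow f_i\mid i\le k\}$ that excludes $\mathbb M$, where $k\le m$ and each $q_i$ is an input element. Its *depth* is the largest depth of an $f_i$. It is *minimal* if every candidate that it entails is equivalent to it. It is *finitary* if it is equivalent to a TBox.

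**Lemma 8.**

(a) A candidate $R$ is finitary iff there are concepts $C_i\preceq q_i$ with $f_i\preceq C_i^R$. It is then equivalent to $T\cup\{C_i\sqsubseteq f_i\mid i\le k\}$.

(b) A TBox is an eviction iff it is equivalent to a minimal candidate.

(c) It is decidable whether a candidate is minimal, and whether it is finitary. For a finitary candidate, the $C_i$ are computable.

It remains to bound the depth of the candidates that must be tried.

### Rigid Candidates

A *test* is an input element or the left-hand side of a CI in $T$. For each test $p$ and input element $q$ with $p\not\preceq q$, compute a concept $s(p,q)$ that holds at $p$ but not at $q$. Let
$$N=1+\sum_{p,q}|s(p,q)|.$$
An atom is *large* if its size exceeds $N$, and *small* otherwise. Given a candidate $R$, let $M$ be the closure of $I_1\cup\dots\cup I_m$ under $R$.

**Definition 9.** A candidate $R$ is *rigid* if every $f_i$ is an atom and the following conditions hold.

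**(R1)** Let $\exists r.D'$ be a large conjunct of a node $D$ of $f_i$ other than the root. Then no test $p\preceq D^R$ has $\exists r.D'\preceq p^R$. Moreover, the concept $D'$ holds at no $r$-successor of $D$ in $M$ except the node $D'$.

**(R2)** Let $f_i=\exists r.D$ be large. Then:

- (i) every test $p\preceq q_i^R$ satisfies $p\preceq q_i$;
- (ii) $D\not\preceq z^R$ for every initial $r$-successor $z$ of $q_i$;
- (iii) for every input element $e\preceq q_i$, the concept $D$ holds at no $r$-successor of $e$ in $M$ except possibly the node $D$.

Intuitively, no other part of the candidate can stand in for a large atom.

**Lemma 10.** Every minimal candidate is equivalent to a rigid one.

### Exchanging Subconcepts

Let $\sim$ be agreement of concepts on all MSO sentences of some quantifier rank. Consider two sets $T\cup\{q_i\Rightarrow g_i\}$ and $T\cup\{q_i\Rightarrow g'_i\}$ with the same list of at most $m$ input elements $q_i$. Call them *parallel* if $g_i\sim g_i'$ for all $i$. By Lemma 3, we can compute a rank that guarantees the following.

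**(E1)** If $F\sim F'$, then $F$ and $F'$ hold at the same elements of the interpretations in $\mathbb M$ and in $\varphi$.

**(E2)** Let $R,R'$ be parallel, and let $t$ be a test, a small atom, or the right-hand side of a CI in $\varphi$. Let $x,x'$ be concepts with $x\sim x'$, or one and the same input element. Then $t\preceq x^R$ iff $t\preceq x'^{R'}$.

Let $c$ be a computable bound on the number of $\sim$-classes.

Replacing a subconcept by a $\sim$-equivalent one need not preserve minimality. We must also record how it can be weakened.

**Definition 11.** Let $R$ be rigid. A *large node* is the body of an occurrence of a large atom in some $f_i$, including $f_i$ itself. The *profile* of a large node $w$ consists of:

- the class of $w$;
- the set of classes of concepts $E\preceq w^R$;
- the set of classes of concepts $E\preceq w^R$ with $w\not\preceq E^R$.

*Variants* are defined inductively. A node of $M$ that is not large has itself as its only variant. A variant of a large node $w$ is obtained by choosing a large node $u$ with the same profile, and replacing the body of each existential conjunct of $u$ by a variant of that body.

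There are at most $c\cdot4^c$ profiles. By induction, every node is a variant of itself, and every variant $V$ of a large node $w$ satisfies $V\sim w$. The next proposition is the main step.

**Proposition 12.** Let $R$ be a rigid, minimal and finitary candidate. Obtain $\tilde R$ by replacing the body of each large $f_i$ by a variant. Then $\tilde R$ is a minimal finitary candidate, and it satisfies $\varphi$ iff $R$ does. If $\tilde R$ has depth $d$, then every candidate equivalent to it has depth at least $d-N$.

Choosing short variants gives an outcome of depth at most $c\cdot4^c+N$. If a profile repeats along a branch, choosing long variants gives infinitely many outcomes. These two observations yield Theorem 5.

## 4 Reception

Let $\mathbb M$ be a non-empty finite set of finite interpretations, which may now violate $T$, and let $I$ be their disjoint union. Let $\Theta$ be the set of CIs over $\Sigma$ that follow from $T$ and hold in $I$. A TBox follows from $T$ and holds throughout $\mathbb M$ iff it is contained in $\Theta$. Hence a reception is exactly a TBox over $\Sigma$ whose consequences are $\Theta$.

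We first relax this demand. A *projective base* for $\Theta$ is a TBox, possibly with additional concept names, whose consequences over $\Sigma$ are $\Theta$.

**Definition 13.** An atom $\exists r.C$ is a *conflict* if:

- (i) some $d$ in $I$ has $C\preceq d$ and $C^T\not\preceq d$;
- (ii) no CI $P\sqsubseteq F$ in $T$ has both $P\preceq(\exists r.C)^T$ and a conjunct $\exists r.F'$ of $F$ with $C\preceq F'^T$.

The first condition says that the input refutes a consequence of $C$. The second says that no axiom triggered by the atom makes its edge redundant.

**Theorem 14.** $\Theta$ has a projective base iff the bodies of conflicts fall into finitely many classes modulo $T$. A projective base is computable from representatives of these classes.

**Example 15.** Let $T=\{A\sqsubseteq B\}$, and let $I$ be one element labelled $A$ with an $r$-loop. The atoms $\exists r.(A\sqcap\exists r^n.\top)$ are conflicts with inequivalent bodies. So there is no reception, and additional concept names do not help.

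An $\mathcal{EL}$ TBox is *cycle-restricted* if it entails no CI $C\sqsubseteq\exists r_1.\cdots\exists r_n.C$ with $n\ge1$ (Baader, Borgwardt, and Morawska 2012).

**Corollary 16.** For $\mathcal{EL}$ and $\mathcal{EL}_\bot$ TBoxes and finite sets of finite interpretations over a finite signature, there is an algorithm that returns the reception whenever it exists, and returns no TBox otherwise. Existence is decidable if $T$ is a cycle-restricted $\mathcal{EL}$ TBox, and also if all members of $\mathbb M$ are acyclic.

## 5 Related Work

The two operations and their postulates are due to Guimarães et al. (2023). Ozaki and Ribeiro (2026) study them for bases that are concepts, with pointed interpretations as models. They prove, among other results, that eviction is always possible for $\mathcal{EL}_\bot$ concepts. Both papers classify whole logics or classes of inputs. Theorem 5 decides individual instances for TBoxes, where compatibility fails.

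Eviction with protected models is a fitting problem. Hosemann et al. (2025) decide whether some $\mathcal{EL}$ ontology holds in given positive examples and fails in given negative ones. Theorem 5 decides whether one of these ontologies has no strictly weaker fitting ontology, also in the presence of a background TBox.

The closest result of this kind that we know is due to ten Cate et al. (2023), who use tree automata to decide the existence of weakly most-general fitting conjunctive queries. There, solutions are compared by query containment. Here they are compared by entailment, so the unknown axioms take part in the comparison recursively. Lemma 10 and Proposition 12 address this difficulty.

Baader and Distel (2008) proved that the $\mathcal{EL}$ theory of a finite interpretation has a finite base. This is reception by an inconsistent TBox. Kriegel (2020) studies most specific consequences and their use in adjusting a TBox to a new interpretation. Haga et al. (2020) consider projective $\mathcal{EL}$ approximations of more expressive ontologies. Their counterexamples rest on the same obstacle as Example 15: finitely many axioms cannot copy arbitrarily large subconcepts.

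Closures adapt the canonical models of Baader, Brandt, and Lutz (2005). Using points as premises corresponds to the simulation quantifiers of Lutz, Piro, and Wolter (2010). Corollary 16 relies on published decision procedures for uniform interpolation and inseparability, stated in Appendix C.

## 6 Conclusion and Future Work

Over a finite signature, one can decide whether finitely many finite models can be evicted from an $\mathcal{EL}_\bot$ TBox, and carry out the eviction when they can. Reception is computable whenever it is possible.

By Theorem 14, a full decision procedure for reception would follow from deciding whether conflicts have finitely many bodies modulo an arbitrary TBox. We leave this open. Our use of MSO gives no useful complexity bound, so the exact complexity of eviction is open too. Assertions and inverse roles are natural next cases.

## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the Logic of Theory Change. *Journal of Symbolic Logic*, 50(2): 510–530.

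Baader, F.; Borgwardt, S.; and Morawska, B. 2012. Extending Unification in EL Towards General TBoxes. In *KR 2012*.

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the EL Envelope. In *IJCAI 2005*.

Baader, F.; and Distel, F. 2008. A Finite Basis for the Set of EL-Implications Holding in a Finite Model. In *ICFCA 2008*.

Doner, J. 1970. Tree Acceptors and Some of Their Applications. *Journal of Computer and System Sciences*, 4(5): 406–451.

Guimarães, R.; Ozaki, A.; and Ribeiro, J. S. 2023. Finite Based Contraction and Expansion via Models. In *AAAI 2023*.

Haga, A.; Lutz, C.; Marti, J.; and Wolter, F. 2020. A Journey into Ontology Approximation: From Non-Horn to Horn. arXiv:2001.07754.

Hosemann, S.; Jung, J. C.; Lutz, C.; and Rudolph, S. 2025. Fitting Ontologies and Constraints to Relational Structures. arXiv:2508.13176.

Kriegel, F. 2020. Most Specific Consequences in the Description Logic EL. *Discrete Applied Mathematics*, 273: 172–204.

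Lutz, C.; Piro, R.; and Wolter, F. 2010. Enriching EL-Concepts with Greatest Fixpoints. In *ECAI 2010*.

Lutz, C.; Seylan, I.; and Wolter, F. 2012. An Automata-Theoretic Approach to Uniform Interpolation and Approximation in the Description Logic EL. In *KR 2012*.

Lutz, C.; and Wolter, F. 2010. Deciding Inseparability and Conservative Extensions in the Description Logic EL. *Journal of Symbolic Computation*, 45(2): 194–228.

Makowsky, J. A. 2004. Algorithmic Uses of the Feferman–Vaught Theorem. *Annals of Pure and Applied Logic*, 126: 159–213.

Ozaki, A.; and Ribeiro, J. S. 2026. Model Change for Description Logic Concepts. arXiv:2603.05562.

ten Cate, B.; Dalmau, V.; Funk, M.; and Lutz, C. 2023. Extremal Fitting Problems for Conjunctive Queries. In *PODS 2023*.

Thatcher, J. W.; and Wright, J. B. 1968. Generalized Finite Automata Theory with an Application to a Decision Problem of Second-Order Logic. *Mathematical Systems Theory*, 2(1): 57–81.

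## A Proofs for Section 2

**Proof of Lemma 2.** (a) A conclusion holds wherever its rule has been applied, so the closure is a model of $R$.

Given any model of $R$, let $Z$ contain the pairs $(v,y)$ with $v\preceq y$ before any application. Initially $Z$ is a simulation. Suppose it is one just before $p\Rightarrow f$ is applied at $v$, and let $(v,y)\in Z$. Then $p\preceq v\preceq y$, so $f$ holds at $y$. Thus $y$ has the new labels of $v$. For each conjunct $\exists r.F$ of $f$, it also has an $r$-successor $y'$ with $(F,y')\in Z$. Hence $Z$ remains a simulation.

(b) Every edge is initial or comes from an application. In the second case $f$ holds at $p^R$, so $p^R$ has an $r$-successor $y$ with $D\preceq F^R\preceq y$. ∎

**Proof of Lemma 3.** A simulation to or from a fixed finite interpretation can be described by one set variable for each of its elements. This defines $C\preceq t$.

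The domain of the closure is the disjoint union of the variable trees and a fixed finite structure. Take a tuple $\bar X$ with one set variable per rule. Let $M(\bar X)$ result from applying each rule at exactly the members of its set. The labels and edges of $M(\bar X)$ are first-order definable from $\bar X$.

Call $\bar X$ *closed* if, for each rule $p\Rightarrow f$, its set contains all $v$ with $p\preceq v$ in $M(\bar X)$. This is an MSO property. If $\bar X$ is closed then $M(\bar X)\models R$, and the closure is $M(\bar X)$ for some closed $\bar X$.

By Lemma 2(a), $t\preceq C^R$ iff $t\preceq C$ in $M(\bar X)$ for all closed $\bar X$, and likewise for $x$ in place of $C$. Dually, $C^R\preceq t$ iff $C\preceq t$ in $M(\bar X)$ for some closed $\bar X$. Quantification over the fixed finite part is eliminated by case distinction. ∎

## B Proofs for Section 3

**Proof of Lemma 8.** We begin with two observations.

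First, if a TBox $S$ entails $q\Rightarrow f$, then it entails $q{\restriction}n\sqsubseteq f$ for all large $n$. Indeed, $q\preceq y$ iff the tree unravelling of $q$ maps homomorphically to $y$. So $S$ and the positive diagram of this tree entail $f$ at the root. By compactness, a finite part of the tree suffices.

Second, a TBox that entails $T$ and excludes $\mathbb M$ entails a candidate. For each $I_j$, take a CI $C\sqsubseteq f$ of the TBox that is violated at some $q$ in $I_j$, and use $q\Rightarrow f$.

(a) If the $C_i$ exist, then $R$ entails $C_i\sqsubseteq f_i$, which in turn entails $q_i\Rightarrow f_i$. The converse follows from the first observation.

(b) Let $S$ be an eviction, and let $R$ be any candidate that it entails. Put $S_n=T\cup\{q_i{\restriction}n\sqsubseteq f_i\mid i\le k\}$. For large $n$ we have $S\models S_n\models R$. So $S_n$ excludes $\mathbb M$, and therefore $S_n\models S$. Each finite model of $R$ satisfies $S_n$ for all large $n$, whence $R\models S$. Thus all candidates entailed by $S$ are equivalent to $S$. There is at least one, and it is minimal.

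Conversely, let $S$ be equivalent to a minimal candidate $R$. Suppose that $S\models S'\models T$ and that $S'$ excludes $\mathbb M$. Then $S'$ entails a candidate, which is equivalent to $R$. Hence $S'\models S$.

(c) There are finitely many lists of at most $m$ input elements $e_l$. For each list, consider $R'=T\cup\{e_l\Rightarrow g_l\}$ with unknown $g_l$. By Lemma 3, the following conditions are MSO-definable:

- $R'$ excludes $\mathbb M$;
- $g_l\preceq e_l^R$ for all $l$;
- $f_i\not\preceq q_i^{R'}$ for some $i$.

The candidate $R$ is minimal iff their conjunction is unsatisfiable for every list. The conditions on $C_i$ in (a) are MSO-definable too, and witnesses can be found by enumeration. ∎

**Proof of Lemma 10.** Let $R$ be a minimal candidate. Each $I_j$ violates $R$. So we can choose a concept $f_j$ of least size for which some $q_j$ in $I_j$ has $f_j\preceq q_j^R$ and $f_j\not\preceq q_j$. Then $f_j$ is an atom, and
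$$E\preceq q^R\ \text{ implies }\ E\preceq q\qquad\text{for all } q\text{ in }I_j\text{ and all }E\text{ with }|E|<|f_j|.\tag{1}$$

*Conditions (R2)(i) and (ii).* Let $f_j=\exists r.D_j$ be large. If a test $p$ had $p\preceq q_j^R$ and $p\not\preceq q_j$, then $s(p,q_j)$ would contradict (1). If $D_j\preceq z^R$ for an initial $r$-successor $z$ of $q_j$, then (1) would give $D_j\preceq z$, and so $f_j\preceq q_j$. Thus (i) and (ii) hold for $q_j\Rightarrow f_j$.

*Removing duplicates.* On the indices of large atoms, define a preorder. Put $j\le i$ if $q_i\preceq q_j$, the atoms $f_j$ and $f_i$ begin with the same role, and $D_j\preceq D_i^R$. In that case $f_i\not\preceq q_j$ by (ii), so $I_j$ violates $q_i\Rightarrow f_i$.

Keep the rules $q_j\Rightarrow f_j$ with small conclusion, and one rule from each maximal class of the preorder. Together with $T$, they exclude $\mathbb M$ and follow from $R$. By minimality they form a candidate equivalent to $R$. We now let $R$ denote this candidate, which does not affect (1).

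*Condition (R2)(iii).* Let $f_j=\exists r.D_j$ be large and kept, and let $e\preceq q_j$. Suppose $D_j$ holds at an $r$-successor of $e$ in $M$. The edge is not initial, by $e\preceq q_j$ and (ii). So it comes from a rule $p\Rightarrow f$ with $p\preceq e^R\preceq q_j^R$. By (i), $p\preceq q_j$, and by (ii), $f\not\preceq q_j$.

Since $I_j\models T$, this rule is some kept $q_i\Rightarrow f_i$. We have $f_i\preceq q_j^R$, so (1) gives $|f_i|\ge|f_j|$. Thus $f_i$ is large and $j\le i$. Both rules were kept, so $i=j$, and the successor is the node $D_j$.

*Condition (R1).* Let $a=\exists r.D'$ be a large conjunct of a non-root node $D$ of $f_j$. Let $Y$ be the set of elements of $I_j$ that satisfy all other conjuncts of $D$ but not $a$.

Suppose that for each $q\in Y$ some test $p_q\preceq D^R$ has $p_q\not\preceq q$. Replace $a$ in $D$ by the conjunction of the concepts $s(p_q,q)$ for $q\in Y$. The new concept is smaller than $D$ and holds at $D^R$. Its extension in $I_j$ is contained in that of $D$. Substituting it into $f_j$ gives a smaller concept that holds at $q_j^R$ but not at $q_j$, contrary to (1).

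Hence some $q\in Y$ satisfies $p\preceq q$ for every test $p\preceq D^R$. Since $|a|<|f_j|$, (1) gives $a\not\preceq q^R$. It follows that $a\not\preceq p^R$ for all these tests. So no added $r$-edge from $D$ leads to an instance of $D'$. Nor does the edge of another conjunct of $D$, because those conjuncts hold at $q$. ∎

For Proposition 12, fix $R$ and $\tilde R$ as in its statement. They are parallel. We shall translate weakenings of $\tilde R$ into weakenings of $R$, where minimality is known.

Say that a finite rule set $Q$ *agrees with* $R$ if, for all concepts $F$ and small atoms $a$, we have $a\preceq F^Q$ iff $a\preceq F^R$.

**Definition B.1.** Let $V$ be a variant of a node $w$ of $M$. A concept $E$ is a *lift* of a concept $\tilde E$ *at* $(w,V)$ if:

- **(L1)** $E\sim\tilde E$ and $E\preceq w^R$;
- **(L2)** if $w$ is large and $w\preceq E^R$, then $\mathrm{dp}(V)\le\mathrm{dp}(\tilde E)+N$, and $V\preceq\tilde E^Q$ for every $Q$ that agrees with $R$.

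**Lemma B.2.** Every concept $\tilde E\preceq V^{\tilde R}$ has a lift at $(w,V)$. If $w$ is not large, a lift arises by replacing each conjunct $\exists r.\tilde E'$ of $\tilde E$ by $\exists r.E'$, where $E'$ is a lift of $\tilde E'$ at some $(w',V')$ and $w'$ is an $r$-successor of $w$ in $M$.

*Proof.* We use induction on $\mathrm{dp}(\tilde E)$, for all $w$ and $V$ simultaneously. If $w$ is large, let $u$ be the node from which $V$ is built. Otherwise let $u=w$. By (E2), the points $V^{\tilde R}$ and $u^R$ satisfy the same concept names and simulate the same tests.

Consider a conjunct $\exists r.\tilde E'$ of $\tilde E$, and apply Lemma 2(b) to $V^{\tilde R}$.

- If the witnessing edge is initial, it leads to a variant $V'$ of an initial $r$-successor $w'$ of $u$.
- Otherwise it comes from a rule of $\tilde R$. The corresponding rule of $R$ is applied at $u$, since its premise is a test. Again the edge leads to a variant $V'$ of an $r$-successor $w'$ of $u$ in $M$.

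In both cases $\tilde E'\preceq V'^{\tilde R}$. By induction, $\tilde E'$ has a lift $E'$ at $(w',V')$. Replacing every $\tilde E'$ by $E'$ gives a concept $E_0\sim\tilde E$ with $E_0\preceq u^R$. If $w$ is not large, we are done.

Let $w$ be large. We show that $E_0$ satisfies (L2) at $(u,V)$. Assume $u\preceq E_0^R$, and let $Q$ agree with $R$. Consider a conjunct $a$ of $u$.

If $a$ is small, it occurs unchanged in $V$ and has depth at most $N$. From $a\preceq E_0^R$ and (E2) we get $a\preceq\tilde E^R$, hence $a\preceq\tilde E^Q$.

Now let $a=\exists r.D'$ be large, and apply Lemma 2(b) to $a\preceq E_0^R$. Since $E_0^R\preceq u^R$, condition (R1) rules out the second case. So $D'\preceq E'^R$ for some conjunct $\exists r.E'$ of $E_0$. Let $\tilde E'$ and $(w',V')$ be the concept and pair from which $E'$ was obtained. Then $D'\preceq E'^R\preceq w'^R$, so $w'$ is the node $D'$ by (R1).

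Added edges end at children of roots of conclusions, and $D'$ is not such a node. Hence the edge chosen for $\tilde E'$ was initial, and $\exists r.V'$ is the conjunct of $V$ that replaces $a$. Applying (L2) to $E'$ gives
$$\exists r.V'\preceq\tilde E^Q\qquad\text{and}\qquad\mathrm{dp}(\exists r.V')\le\mathrm{dp}(\tilde E)+N.$$
This covers all conjuncts of $V$, so $E_0$ is a lift at $(u,V)$.

Finally, $u$ and $w$ have the same profile. We can therefore choose $E\sim E_0$ with $E\preceq w^R$, and such that $w\not\preceq E^R$ if $u\not\preceq E_0^R$. Then $w\preceq E^R$ implies $u\preceq E_0^R$. So $E$ is a lift at $(w,V)$. ∎

**Proof of Proposition 12.** By (E1) and (E2), $\tilde R$ is a candidate and satisfies $\varphi$ iff $R$ does. Write its rules outside $T$ as $q_i\Rightarrow\tilde f_i$. By Lemma 8(a), choose $C_i\preceq q_i$ with $f_i\preceq C_i^R$.

Let $Q=T\cup\{e_l\Rightarrow\tilde g_l\}$ be any candidate entailed by $\tilde R$. We prove that, for every $i$,
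$$\tilde f_i\preceq C_i^Q,\qquad\text{and $Q$ has depth at least }\mathrm{dp}(\tilde f_i)-N.\tag{2}$$
This suffices. The first part gives $Q\models\tilde R$, so $\tilde R$ is minimal. For $Q=\tilde R$, it shows that $\tilde R$ is finitary. The second part is the claimed depth bound.

We have $\tilde g_l\preceq e_l^{\tilde R}$. Let $g_l$ be the lift of $\tilde g_l$ at $(e_l,e_l)$ described in Lemma B.2, and put $R'=T\cup\{e_l\Rightarrow g_l\}$. By (L1) and (E1), $R'$ is a candidate entailed by $R$. As $R$ is minimal, $R'$ is equivalent to $R$. Since $Q$ and $R'$ are parallel, (E2) gives
$$t\preceq F^Q\iff t\preceq F^R\tag{3}$$
for all concepts $F$ and all tests and small atoms $t$. In particular $Q$ agrees with $R$, and (2) holds when $f_i$ is small.

Let $f_i=\exists r.D$ be large, and write $\tilde f_i=\exists r.V$. Apply Lemma 2(b) to $f_i\preceq C_i^{R'}$. The edge is not initial, by $C_i\preceq q_i$ and (R2)(ii). So it comes from a rule $p\Rightarrow g$ of $R'$ with $p\preceq C_i^R\preceq q_i^R$. By (R2)(i) we have $p\preceq q_i$, and by (R2)(ii) we have $g\not\preceq q_i$.

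The members of $\mathbb M$ satisfy $T$, so this rule is some $e_l\Rightarrow g_l$. Thus $e_l\preceq q_i$, and $g_l$ has a conjunct $\exists r.E'$ with $D\preceq E'^R$.

By construction, $\tilde g_l$ has a conjunct $\exists r.\tilde E'$ such that $E'$ is a lift of $\tilde E'$ at some $(w',V')$, where $w'$ is an $r$-successor of $e_l$ in $M$. We have $D\preceq E'^R\preceq w'^R$, so $w'$ is the node $D$ by (R2)(iii). The edge chosen for $\tilde E'$ in Lemma B.2 therefore came from $q_i\Rightarrow\tilde f_i$, and $V'=V$.

Now (L2) yields $V\preceq\tilde E'^Q$ and $\mathrm{dp}(\tilde f_i)\le\mathrm{dp}(\tilde g_l)+N$. By (3), $e_l\preceq C_i^Q$, so $\tilde g_l$ holds at $C_i^Q$. Hence $\exists r.V$ holds there as well, which proves (2). ∎

**Proof of Theorem 5.** Put $b=c\cdot4^c+N$. Call an eviction *short* if it is equivalent to a candidate of depth at most $b$. Up to equivalence there are finitely many concepts of that depth over $\Sigma$, and they can be listed. By Lemma 8, we can compute all short evictions $S_1,\dots,S_h$ that satisfy $\varphi$.

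(a) Let $S$ be any eviction satisfying $\varphi$. By Lemmas 8 and 10, it is equivalent to a rigid, minimal and finitary candidate $R$. Build variants by always choosing a node of least size with the required profile. Along a branch the chosen nodes strictly decrease in size, so their profiles are distinct. After at most $c\cdot4^c$ of them, only a small atom can follow. Thus $\tilde R$ has depth at most $b$. By Proposition 12 and Lemma 8(b), it yields a short eviction satisfying $\varphi$. So a solution exists iff $h\ge1$.

(b) Suppose that $S$ is not short. Then some branch of some $f_i$ contains two large nodes $u,u'$ with the same profile, where $u'$ lies below $u$. They have the same variants. Substituting a variant for $u'$ inside $u$ gives a strictly deeper variant of $u$. So $u$, and hence the body of $f_i$, has variants of unbounded depth.

By Proposition 12, each of these yields an eviction satisfying $\varphi$. By its depth bound, they fall into infinitely many equivalence classes. Hence there are finitely many solutions iff $S_1,\dots,S_h$ are all of them.

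An eviction that entails another is equivalent to it. So it remains to apply (a) to the requirement $\varphi\wedge\bigwedge_{l\le h}(S\not\models S_l)$. ∎

**Proof of Corollary 6.** The domain is decidable by Theorem 5. One can also decide whether a given TBox $S$ is an eviction. Check that it entails $T$ and excludes $\mathbb M$. Then form a candidate entailed by $S$, and check that this candidate is minimal and equivalent to $S$. The proof of Lemma 8(b) shows that this test is correct.

Let the operator return the first eviction in a fixed enumeration of all TBoxes. The first four postulates hold for every eviction. Uniformity holds because the choice depends only on the set of evictions. ∎

## C Proofs for Section 4

Call a finite set $\mathcal C$ of concepts *adequate* if it contains all concept names and both sides of each CI in $T$, and is closed under taking conjuncts and bodies. For a concept $C$, let $\mathrm{loc}(C)$ be the conjunction of:

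- the concept names among the conjuncts of $C$;
- the atoms $\exists r.D\in\mathcal C$ such that $D\preceq C'^T$ for some conjunct $\exists r.C'$ of $C$.

The following fact is standard, and we include the argument.

**Lemma C.1.** If $\mathcal C$ is adequate and $D\in\mathcal C$, then $D\preceq C^T$ iff $D\preceq\mathrm{loc}(C)^T$.

*Proof.* One direction holds because $T\models C\sqsubseteq\mathrm{loc}(C)$. For the other, take $\mathrm{loc}(C)^T$. For each conjunct $\exists r.C'$ of $C$, add an $r$-edge from the root to a disjoint copy of $C'^T$. The root has no predecessors, and every atom of $\mathcal C$ witnessed by a new edge already held there. So no member of $\mathcal C$ changes its truth value anywhere. The result is a model of $T$ whose root satisfies $C$. Any $D\in\mathcal C$ with $D\preceq C^T$ holds at this root, and hence at $\mathrm{loc}(C)^T$. ∎

**Proof of Theorem 14.** *Necessity.* Let $S$ be a projective base, and fix an adequate $\mathcal C$. Colour a conflict $\exists r.C$ by the role $r$, the set $X=\{d\text{ in }I\mid C^T\preceq d\}$, and the members of $\mathcal C$ true at $C^T$. There are finitely many colours, so we may consider just one.

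Apart from at most one class modulo $T$, each body $C_1$ of this colour has a partner $C_2$ of this colour with $C_1\not\preceq C_2^T$. Let $D_2=C_2\sqcap(C_2^T{\restriction}k)$, with $k$ so large that $D_2^I=X$. Then $D_2$ is equivalent to $C_2$ modulo $T$. Put
$$G=\exists r.C_1\sqcap\exists r.D_2.$$
For all $n$, the CI $G\sqsubseteq\exists r.(C_1^T{\restriction}n)$ belongs to $\Theta$. It follows from $T$ by the first conjunct, and holds in $I$ by the second. As closures are finite, $G^S$ has an $r$-successor $y$ with $C_1^T\preceq y$.

If $y$ were the node $C_1$, all CIs $C_1\sqsubseteq C_1^T{\restriction}n$ would belong to $\Theta$, contrary to Definition 13(i). If $y$ were the node $D_2$, then $D_2\sqsubseteq C_1$ would belong to $\Theta$, contrary to the choice of $C_2$. So $y$ is a node $F$ of a right-hand side in $S$. Let $y_\Sigma$ be $F^S$ with the labels outside $\Sigma$ removed.

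All CIs $G\sqsubseteq\exists r.(y_\Sigma{\restriction}n)$ belong to $\Theta$. Hence $G^T$ has an $r$-successor $z$ with $C_1^T\preceq y_\Sigma\preceq z$. Again $z$ is not the node $D_2$.

Since $C_1$ and $C_2$ have the same colour, $\mathrm{loc}(G)=\mathrm{loc}(\exists r.C_1)$. By Lemma C.1, the same CIs of $T$ are applied at $G$ and at $\exists r.C_1$. By Definition 13(ii), none of them supplies $z$. So $z$ is the node $C_1$, and $C_1^T$ and $y_\Sigma$ simulate each other.

Thus $F$ determines the class of $C_1$ modulo $T$. There are only finitely many nodes $F$.

*Sufficiency.* Let $\mathcal C$ be adequate and contain $\exists r.W$ for every role $r$ and every representative $W$. Let $\Delta$ be the domain of $I$. For $X\subseteq\Delta$, let $P_X$ be the direct product of the points in $X$. The empty product is a single element with all labels and loops. A concept holds at a product iff it holds at every factor. Let $r^{-1}X$ be the set of elements with an $r$-successor in $X$.

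We use new concept names $H_C$ for $C\in\mathcal C$ and $J_X$ for $X\subseteq\Delta$. We also use $L_x$ for the elements $x$ of the finitely many products in item 4 below. Let $S$ consist of the following CIs.

1. $\top\sqsubseteq J_\Delta$, $\ A\sqsubseteq J_{A^I}$, $\ J_X\sqcap J_Y\sqsubseteq J_{X\cap Y}$, and $\exists r.J_X\sqsubseteq J_{r^{-1}X}$.
2. $A\sqsubseteq H_A$, and $\exists r.H_C\sqsubseteq H_{\exists r.C}$ for $\exists r.C\in\mathcal C$. Also $H_{C_1}\sqcap\dots\sqcap H_{C_n}\sqsubseteq H_D$ whenever $n\ge0$, the $C_i\in\mathcal C$ are distinct, $D\in\mathcal C$, and $T\models C_1\sqcap\dots\sqcap C_n\sqsubseteq D$.
3. $H_A\sqcap J_X\sqsubseteq A$ whenever $X\subseteq A^I$.
4. $H_{\exists r.W}\sqcap J_X\sqsubseteq\exists r.L_{W^T\times y}$ for every $\exists r.W\in\mathcal C$ and every $r$-successor $y$ of $P_X$.
5. $L_x\sqsubseteq A$ for each label $A$ of $x$, and $L_x\sqsubseteq\exists r.L_{x'}$ for each $r$-successor $x'$ of $x$.

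For soundness, interpret $L_x$ by the elements that simulate $x$. Any model of $T$ becomes a model of $S$ if we interpret $H_C$ as $C$ and $J_X$ as the whole domain. The interpretation $I$ becomes a model of $S$ if we interpret $H_C$ as $\Delta$ and $J_X$ as $X$. So every consequence of $S$ over $\Sigma$ lies in $\Theta$.

For completeness, induction on a concept $C$ over $\Sigma$ shows that $S\models C\sqsubseteq J_{C^I}$. With Lemma C.1, it also shows that $S\models C\sqsubseteq H_D$ for every $D\in\mathcal C$ with $D\preceq C^T$.

Now let $C\sqsubseteq D$ belong to $\Theta$, and put $X=C^I$. We prove $S\models C\sqsubseteq D$ by induction on $\mathrm{dp}(D)$. We may assume that $D$ is an atom. Item 3 handles concept names.

Let $D=\exists r.D'$. Since $D$ holds throughout $X$, the concept $D'$ holds at some $r$-successor $y$ of $P_X$. Items 4 and 5 give $S\models C\sqsubseteq D$ provided that
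$$\text{some }\exists r.W\in\mathcal C\text{ has }\exists r.W\preceq C^T\text{ and }D'\preceq W^T.\tag{4}$$
Apply Lemma 2(b) to $D\preceq C^T$. Its second case gives (4). In the first case, $C$ has a conjunct $\exists r.C'$ with $D'\preceq C'^T$, and there are three possibilities.

- The conjunct is a conflict. Then the representative of $C'$ gives (4).
- The conjunct violates Definition 13(ii). Then the concept $F'$ in that condition gives (4).
- The conjunct violates Definition 13(i). Then $C'\sqsubseteq D'$ holds in $I$ and so belongs to $\Theta$. By induction $S$ entails it, and therefore entails $C\sqsubseteq D$. ∎

**Proof of Corollary 16.** If $\mathbb M$ is empty, the reception is $T$. Otherwise, by Lemma 3, being a conflict is MSO-definable, and so is equivalence to a fixed concept modulo $T$. We can therefore repeatedly decide whether some conflict has a body outside the classes found so far, and find one if so. This loop stops iff there are finitely many classes. By Theorem 14, it stops whenever a reception exists, and when it stops we obtain a projective base $S$.

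We now use two published results.

- Given an $\mathcal{EL}$ TBox $S$ and a signature $\Sigma$, it is decidable whether some $\mathcal{EL}$ TBox over $\Sigma$ entails the same CIs over $\Sigma$ as $S$ (Lutz, Seylan, and Wolter 2012).
- It is decidable whether two given $\mathcal{EL}$ TBoxes entail the same CIs over $\Sigma$ (Lutz and Wolter 2010).

The first tells us whether a reception exists. The second lets us find it by enumeration.

If $I$ is acyclic, Definition 13(i) bounds the depth of conflicts, so the loop always stops.

Suppose finally that $T$ is cycle-restricted. A cycle in the closure of a concept would pass through a node $F$ of a right-hand side, and give $T\models F\sqsubseteq\exists r_1.\cdots\exists r_n.F$. So each $W^T$ is acyclic, and the concepts equivalent to $W$ modulo $T$ have bounded depth. As $\Sigma$ is finite, there are finitely many classes of bodies iff conflicts have bounded depth.

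This last property is decidable. Let $c'$ bound the number of classes at the quantifier rank of the sentence defining conflicts. A conflict of depth at least $c'$ has two equivalent subtrees on one branch, and repeating the part between them gives arbitrarily deep conflicts. So it suffices to test whether a conflict of depth at least $c'$ exists. If one does, there is no reception by Theorem 14. Otherwise the loop stops, and the procedure above decides existence. ∎
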